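# Adaptive bridge and best subset regression are NP-hard on typical high-dimensional designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known NP-hardness proofs for nonconvex penalized least squares construct a special design matrix. We show that the design can be prescribed in advance. For the bridge and adaptive bridge with exponent below one, and for best subset selection, we encode a maximum independent set problem in the response alone. This works on every standardized design that satisfies a sparse Riesz condition of order $m$ and has $m$ columns whose largest and root mean square correlations are comparable and at least $m^{-1+\epsilon}$.

Consequently, unless NP = RP, no polynomial-time algorithm finds the support of a global minimizer for all responses on a nonvanishing fraction of $n\times p$ Gaussian designs. This holds for $p\ge n^{1/2+\epsilon}$ with independent or autoregressive covariates, and for $p\ge n^{2/3+\epsilon}$ with any well-conditioned, efficiently computable correlation matrix. Here $p$ is polynomially bounded, and $p<n$ for the adaptive bridge. We also prove hardness for best subset selection in the fixed dictionary of spikes and Hadamard vectors, and for SCAD and MCP on standard Gaussian designs when $p/n$ tends to a sufficiently large limit below one. The hard responses depend on the design.

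**MSC:** 62J07; 68Q17; 90C26

**Keywords:** adaptive bridge; best subset selection; NP-hardness; random design; partial correlation

## 1 Introduction

Consider the linear model $Y=X\beta_0+\varepsilon$, where $X=(X_1,\dots,X_p)$ is an $n\times p$ design and $p$ grows with $n$. Several standard selection methods are defined by

$$\hat\beta\in\arg\min_\beta Q(\beta),\qquad Q(\beta)=\|Y-X\beta\|^2+\lambda\sum_{j=1}^p\tilde\omega_j|\beta_j|^\zeta,\qquad 0\le\zeta<1, \tag{1.1}$$

where $|x|^0=1\{x\ne0\}$. With unit weights, $\zeta=0$ gives best subset selection, and $\zeta>0$ gives the bridge estimator of Frank and Friedman [1], studied in [2, 3]. Following the adaptive lasso [4], Chen, Zhu and Zhu [5] took $\tilde\omega_j=|\tilde\beta_j|^{-1}$, with $\tilde\beta$ the least squares estimator. They studied the oracle property of this adaptive bridge for $p=O(n^c)$, $c<1$. They computed it on autoregressive Gaussian designs by the MM algorithm [6], which is a local method.

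Global minimization is known to be hard for some designs. Natarajan [7] and Davis *et al.* [8] proved this for subset selection, and Chen *et al.* [9] proved it for the bridge. Extensions and stronger lower bounds appear in [10–12]. Each of these proofs builds a combinatorial problem into $X$. Statistical theory usually assumes that $X$ is random or well conditioned. For such designs, global minimizers are well behaved under further conditions on the signal [13], and exact solvers often succeed [14]. It is therefore natural to ask whether the usual design conditions remove the computational difficulty.

Earlier evidence for Gaussian designs concerns other regimes. Gamarnik and Zadik [15] found an overlap gap when $p\gg n$ and the sample is too small for the lasso. The closest result is by Gupte *et al.* [16]. They derive hardness from lattice assumptions, either for ill-conditioned designs or for essentially isotropic Gaussian designs with an unidentifiable signal. In coding theory, Bruck and Naor [17] showed that decoding can remain hard for a fixed, specially constructed code.

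In this paper we show that (1.1) is NP-hard on every design in a deterministic class that contains typical random designs. The class includes independent Gaussian designs with $p=n^c$, $1/2<c<1$, although $X^TX/n$ then converges to the identity in operator norm. We know of no earlier NP-hardness theorem for these designs. The method also applies to incoherent frames, to SCAD [18] and to MCP [19].

The idea is as follows. A variable with a very large coefficient is effectively unpenalized, so it is projected out of the other columns. By choosing which coefficients are large, we choose the partial correlations of the remaining variables. On a random design, one projected column changes a partial correlation by about $1/n$. Thus $p$ columns can override the original correlations, of size $n^{-1/2}$, once $p\gg\sqrt n$. We show that they can produce the adjacency matrix of any graph of polynomial size.

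The projected columns play a role similar to the mediators of Hamiltonian complexity [20], except that they must be found inside a given matrix. To find them we use dependent random choice [21] and the method of conditional expectations [22].

Section 2 states the assumptions and results, and Section 3 gives examples. Section 4 concludes, and Section 5 contains the proofs.

## 2 Main results

Fix a rational $\zeta\in[0,1)$ and let $\tilde\omega_j=|\tilde\beta_j|^{-\gamma}$ with $\gamma\in\{0,1\}$. For $\gamma=0$ all weights equal one and $p$ may exceed $n$. For $\gamma=1$ we require full column rank, and an infinite weight forces the coefficient to be zero. Inputs to algorithms are rational. Put $D=X^TX/n$ and

$$\Lambda=\frac1{1-\zeta},\qquad z_*=\frac{1+\Lambda}{2},\qquad h=\Big(\frac{\lambda}{n\Lambda z_*^\gamma}\Big)^{1/(2+\gamma-\zeta)}.$$

When $D=I$, $|\hat\beta_j|$ jumps from $0$ to $h$ as $|\tilde\beta_j|$ crosses $z_*h$. We identify a graph with its adjacency matrix $\Gamma$.

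The assumptions involve fixed constants $0<\tau_1\le\tau_2$, a set $M$ of $m$ columns, a number $\mu>0$ and an integer $N$.

(A$_1$) Every principal submatrix of $D$ of order at most $m$ has its eigenvalues in $[\tau_1,\tau_2]$.

(A$_2$) $|D_{jj}-1|\le\mu$ for all $j$, and $|D_{ij}|\le\mu$ for distinct $i,j\in M$.

(A$_3$) $m^{-2}\sum_{i,j\in M,\,i\ne j}D_{ij}^2\ge\mu^2/N$ and $m\mu\ge N^{40}$.

Condition (A$_1$) is the sparse Riesz condition [23]. Condition (A$_2$) asks for approximate standardization and for incoherence within $M$. Condition (A$_3$) says that the correlations within $M$ are not much smaller than $\mu$ in mean square. If $\mu\ge m^{-1+\epsilon}$ and the root mean square correlation is within a logarithmic factor of $\mu$, we may take $N=\lfloor m^{\epsilon/40}\rfloor$ for large $m$. We have not optimized the powers of $N$.

### 2.1 Hardness on a prescribed design

**Theorem 2.1** *There are a constant $N_0(\zeta,\tau_1,\tau_2)$ and a deterministic polynomial-time algorithm with the following property. Its input is $(X,M,\mu)$ satisfying* (A$_1$)–(A$_3$) *with $N\ge N_0$, any $\lambda>0$, and any graph $\Gamma$ on $N$ vertices. Its output is a set $A$ of columns labelled by the vertices, a disjoint set $S$ with $|S|\le m/N$, and a vector $\beta_0$ with support $A\cup S$, such that:*

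(1) *For $Y=X\beta_0$, the support of every global minimizer of* (1.1) *is the union of $S$ and a maximum independent set of $\Gamma$.*

(2) *Suppose also that $\lambda_{\min}(D)\ge\tau_1$, and that the errors are independent with mean zero and $E\varepsilon_i^{2k}\le\sigma^{2k}$ for an integer $k\ge1$. Then the same conclusion holds for $Y=X\beta_0+\varepsilon$, except with probability at most*

$$C_k\,p\Big(\frac{N^{34}\sigma}{m\mu^2h\sqrt n}\Big)^{2k},$$

*where $C_k$ depends only on $k,\tau_1,\tau_2$.*

**Remark 2.1** The entries of $\beta_0/h$ are polynomially bounded in $m$. The nonzero entries of each minimizer have magnitude at least $h/2$. Hence approximating a minimizer within $h/5$ in every coordinate is equally hard.

**Remark 2.2** The vector $\beta_0$ depends on $X$, and its entries on $A$ lie near the selection threshold $z_*h$. The theorem therefore does not conflict with guarantees that keep all signals well above that threshold. It shows that such guarantees cannot be obtained from these design conditions alone.

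### 2.2 Hardness on random designs

We say that an algorithm *solves* $X$ if, given $X$, $\lambda$ and any $Y$, it returns the support of a global minimizer. In this subsection $p$, $\lambda>0$ and the population covariance are computable in time polynomial in $n$. Random entries are rounded to $\lceil K\log n\rceil$ binary digits, for any sufficiently large constant $K$.

**Theorem 2.2** *Let $n^c\le p\le n^{c'}$, with $p<n$ if $\gamma=1$. Assume one of the following.*

(1) *$c>1/2$, and either the entries of $X$ are independent random signs, or its rows are independent $N(0,\Sigma)$ with $\Sigma_{ij}=\rho^{|i-j|}$ for a fixed $|\rho|<1$.*

(2) *$c>2/3$, and the rows are independent $N(0,\Sigma)$, where $\Sigma$ is any correlation matrix with eigenvalues in a fixed compact subset of $(0,\infty)$.*

*If a polynomial-time algorithm solves $X$ with probability bounded away from zero for all large $n$, then* NP = RP.

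SCAD and MCP minimize $\|Y-X\beta\|^2/(2n)+\sum_j\psi(|\beta_j|)$, where $\psi(0)=0$ and

$$\psi'(x)=\min\Big\{\lambda,\frac{(a\lambda-x)_+}{a-1}\Big\}\quad(\text{SCAD},\ a>2),\qquad \psi'(x)=(\lambda-x/a)_+\quad(\text{MCP},\ a>1).$$

We take $a$ fixed and rational. On standard Gaussian designs these objectives are convex with high probability when $p/n$ is small, so hardness requires a lower bound on $p/n$.

**Theorem 2.3** *Let $X$ have independent standard Gaussian entries, and let $p/n\to\kappa<1$. The conclusion of Theorem* 2.2 *holds for MCP if $\kappa>1-1/a$, and for SCAD if $\kappa>a/(a+1)$.*

### 2.3 Hardness on incoherent frames

For best subset selection, neither randomness nor the sparse Riesz condition is essential.

**Theorem 2.4** *Let $\zeta=\gamma=0$ and fix $K,\tau_2>0$. Suppose that $p\ge2n$, $D_{jj}=1$ for all $j$, $\|D\|\le\tau_2$, and $|D_{ij}|\le K/\sqrt n$ for $i\ne j$. For large $n$, a deterministic polynomial-time algorithm maps $X$, any $\lambda>0$ and any graph on $\lfloor n^{1/500}\rfloor$ vertices to sets $A,S$ and a vector $\beta_0$ for which conclusion* (1) *of Theorem* 2.1 *holds.*

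**Remark 2.3** Solving least squares under the constraint $\|\beta\|_0\le k$ for every $k$ solves (1.1) with $\zeta=\gamma=0$. Our results therefore also apply to the constrained form of best subset selection.

## 3 Examples

**Example 3.1** Take the autoregressive design used in [5], with $p=\lfloor n^c\rfloor$, $1/2<c<1$, and standard normal errors. The proof of Theorem 2.2 verifies (A$_1$)–(A$_3$) with $m\mu^2\asymp p/(n\log n)$. Choose $\lambda$ so that $h\asymp n^{-\nu}$, where $0\le\nu<c-1/2$. If $N$ is a small power of $n$ and $k$ is large, the bound in Theorem 2.1(2) tends to zero.

Thus hard instances arise as noisy samples from a sparse linear model. For $\zeta=1/2$, $\gamma=1$ and $c>9/10$, this range includes sequences $\lambda\to0$, as considered in [5]. The true support in these instances can be found by thresholding $\tilde\beta$. What is hard is computing the estimator (1.1).

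**Example 3.2** Let $n$ be a power of $4$ and let $X=(\sqrt n\,I,\ H_n)$, where $H_n$ is the Sylvester Hadamard matrix. Theorem 2.4 applies with $K=1$ and $\tau_2=2$. So best $k$-term approximation by spikes and Hadamard vectors is NP-hard, with the dictionary determined by $n$ alone.

**Example 3.3** Let $D=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$ with $0\le\rho<1$, and let $\zeta=\gamma=0$. For a given support size, the explained sum of squares is a symmetric convex function of the selected scores $X_j^TY$. Sort the scores. If a selected score lies between two unselected ones, then exchanging it with one of the two extreme unselected scores does not decrease this function. The exchange shortens the range of unselected indices. Hence some optimal support is the complement of an interval, and only $O(p^2)$ supports need to be checked.

Take $m=p$ and $\mu=\rho$. For $\rho=1/p$, all the assumptions hold except $m\mu\ge N^{40}$. For $\rho=1/2$, all hold except the upper eigenvalue bound. So, unless P = NP, the correlation scale $m^{-1+\epsilon}$ cannot be lowered to $m^{-1}$, and the upper eigenvalue bound cannot be dropped.

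## 4 Conclusion

The difficulty of computing the adaptive bridge, bridge and best subset estimators is not confined to contrived designs. For independent or autoregressive Gaussian covariates, it is present on a typical design once $p\ge n^{1/2+\epsilon}$. Our results do not cover $p\le\sqrt n$, general covariances with $p\le n^{2/3}$, or coefficient vectors chosen independently of the design.

## 5 Proofs

Implied constants depend only on the fixed parameters, $N$ is large, and $o(\cdot)$ refers to $N\to\infty$. Put $\delta=N^{-20}$. For a set $S$ of columns, let $\Pi_S$ be the projection onto their span and let

$$C=X^T(I-\Pi_S)X/n.$$

Let $A$ be a set of $N$ columns, disjoint from $S$ and labelled by the vertices of $\Gamma$. We say that $(A,S,J)$ *encodes* $\Gamma$ if:

(E$_1$) $|S|\le m/N$ and $1/m\le J\le N^{-21}$;

(E$_2$) $|C_{aa'}-J\Gamma_{aa'}|\le J/N^3$ for distinct $a,a'\in A$;

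(E$_3$) $|D_{jj}-1|\le\delta$ for all $j$, and $D_{aa}-C_{aa}\le\delta$ for $a\in A$;

(E$_4$) no column $j$ has $|D_{aj}|\ge N^{-3}$ for two different $a\in A$.

The first two lemmas construct an encoding. The third converts it into a response.

**Lemma 5.1** *Let $P$ be a set of $k\ge N^{48}$ columns such that $D_{PP}$ has eigenvalues in $[\tau_1,\tau_2]$ and diagonal entries within $\delta$ of one. Let $w_1,\dots,w_N\in\mathbb R^n$, and suppose that $g_a(l)=w_a^TX_l/n$ satisfies $|g_a(l)|\le\mu$ for $l\in P$. For a pair $e=\{a,a'\}$ put $f_e=g_ag_{a'}/\mu^2$, and write $\langle f,f'\rangle=k^{-1}\sum_{l\in P}f(l)f'(l)$. Assume*

$$\langle f_e,f_e\rangle\ge N^{-5},\qquad|\langle f_e,1\rangle|\le N^{-11},\qquad|\langle f_e,f_{e'}\rangle|\le N^{-11}\quad(e\ne e'). \tag{5.1}$$

*Put $J=N^{-31}k\mu^2$. For any $\Gamma$, a deterministic polynomial-time algorithm finds $S\subset P$ with $|S|=O(N^{-24}k)$ and*

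$$w_a^T\Pi_Sw_a/n=O(N^{-24}k\mu^2),\qquad w_a^T\Pi_Sw_{a'}/n=-J\Gamma_{aa'}+O(J/N^4)\quad(a\ne a').$$

*Proof* Put $q=N^{-24}$ and $s=qk\ge N^{24}$, so that $J=N^{-7}s\mu^2$. Include each $l\in P$ in $S$ independently with probability

$$q_l=q\Big(1-\sum_{e\text{ an edge of }\Gamma}x_ef_e(l)\Big),\qquad x_e=\frac{N^{-7}}{\langle f_e,f_e\rangle}.$$

Since $x_e\le N^{-2}$ and $|f_e|\le1$, we have $q/2\le q_l\le3q/2$. Let $Z_e=\sum_{l\in S}g_a(l)g_{a'}(l)$. By (5.1),

$$EZ_e=s\mu^2\big(-N^{-7}\Gamma_{aa'}+O(N^{-11})\big),\qquad \operatorname{var}Z_e\le2s\mu^4. \tag{5.2}$$

Let $B$ be the off-diagonal part of $D_{PP}$, so $\|B\|\le\tau_2$. Write $g_{a,S}$ for the restriction of $g_a$ to $S$. Because $B$ has zero diagonal,

$$E\|B_{SS}g_{a,S}\|^2=\sum_iq_i\Big[\Big(\sum_lB_{il}q_lg_a(l)\Big)^2+\sum_lB_{il}^2q_l(1-q_l)g_a(l)^2\Big]=O(qs\mu^2).$$

Consequently the nonnegative variable

$$\Phi=\frac{|S|}s+\sum_e\frac{(Z_e-EZ_e)^2}{N^2s\mu^4}+\sum_a\frac{\|B_{SS}g_{a,S}\|^2}{Nqs\mu^2}$$

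has expectation $O(1)$. It is a polynomial of degree at most three in the inclusion indicators, so its conditional expectations can be computed in polynomial time. Fix the indicators one at a time without increasing the conditional expectation. This gives a set $S$ with $\Phi=O(1)$.

For this set, $|S|=O(s)$, $\|g_{a,S}\|=O(\sqrt s\,\mu)$, and

$$|Z_e-EZ_e|=O(N^{-11}s\mu^2),\qquad\|(D_{SS}-I)g_{a,S}\|=O(N^{-11}\sqrt s\,\mu).$$

Now $w_a^T\Pi_Sw_{a'}/n=g_{a,S}^TD_{SS}^{-1}g_{a',S}$. For $a=a'$ this is $O(s\mu^2)$. For $a\ne a'$ it equals

$$Z_e+g_{a,S}^TD_{SS}^{-1}(I-D_{SS})g_{a',S}=EZ_e+O(N^{-11}s\mu^2).$$

Apply (5.2). □

**Lemma 5.2** *Under* (A$_1$)–(A$_3$), *an encoding of any $\Gamma$ with $A\cup S\subset M$ and $J=N^{-31}(m-N)\mu^2$ can be found in deterministic polynomial time.*

*Proof* Let $W$ be the off-diagonal part of $D_{MM}$ divided by $\mu$. Its entries lie in $[-1,1]$, and $\|W\|\le\tau_2/\mu$. From $m^2/N\le\|W\|_F^2\le m\|W\|^2$ and $m\mu\ge N^{40}$ we get

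$$m\mu^2\le\tau_2^2N,\qquad\mu\le\tau_2^2N^{-39},\qquad m\ge N^{79}/\tau_2^2. \tag{5.3}$$

Call $(i,j)\in M^2$ *thin* if $\sum_lW_{il}^2W_{jl}^2<2mN^{-5}$. Put

$$d_l=\sum_iW_{il}^2,\qquad t_l=\sum_{(i,j)\text{ thin}}W_{il}^2W_{jl}^2.$$

Then $\sum_ld_l^2\ge m^3/N^2$ and $\sum_lt_l\le2m^3/N^5$. So some $l$ satisfies $d_l^2-N^3t_l/4\ge m^2/(2N^2)$. For this $l$, the distribution $\pi(i)=W_{il}^2/d_l$ has all masses at most $2N/m$. Two independent draws from it form a thin pair with probability at most $4N^{-3}$.

Draw $j_1,\dots,j_N$ independently from $\pi$. We count three kinds of bad events.

*Thin pairs.* The expected number is at most $2/N$.

*Large averages.* For fixed $\phi\in[-1,1]^M$ and $j\sim\pi$,

$$E\Big(\frac1m\sum_lW_{jl}\phi_l\Big)^2\le\frac{2N}{m^3}\|W\phi\|^2\le\frac{2N\tau_2^2}{(m\mu)^2}=O(N^{-79}).$$

Set $f_e(l)=W_{j_al}W_{j_{a'}l}$. In $f_e$, and in $f_ef_{e'}$ with $e\ne e'$, some draw occurs in exactly one factor. Condition on the other draws. The average of the product over $M$ then exceeds $N^{-12}$ in absolute value with probability $O(N^{-55})$. There are at most $N^4$ such products.

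*Conflicts.* Say that $i$ and $j$ conflict if $|D_{il}|\ge N^{-3}$ and $|D_{jl}|\ge N^{-3}$ for some $l\le p$. By (A$_1$), each row of $D$ has $O(N^6)$ entries this large. So each column conflicts with $O(N^{12})$ columns, including itself. The expected number of conflicting pairs of draws is $O(N^{15}/m)$.

The expected total number of bad events is less than one. Each involves at most four draws, so conditional expectations give, in polynomial time, a choice with no bad event. Its members are distinct, and $A=\{j_1,\dots,j_N\}$ satisfies (E$_4$).

Let $P=M\setminus A$ and $w_a=X_{j_a}$. Passing from $M$ to $P$ changes the averages by $O(N/m)$, so (5.1) holds. Apply Lemma 5.1. Since $|D_{aa'}|\le\mu\le2J/N^9$, we obtain (E$_2$). Conditions (E$_1$) and (E$_3$) follow from (5.3) and $m\mu\ge N^{40}$. □

We now define the coefficients. Given an encoding, let $O$ be the set of columns outside $A\cup S$, and put

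$$\eta=J/N^3,\qquad H=\lceil m^{3/(1-\zeta)}\rceil,\qquad c_a=C_{aa}=1+O(\delta).$$

For $a\in A$, define $t_a>0$ and $\ell_a$ by

$$\ell_a=\Big(\frac{(z_*/t_a)^\gamma}{c_a}\Big)^{1/(2-\zeta)},\qquad c_at_a-c_az_*\ell_a=\frac J2-z_*\sum_{a'\in A\setminus\{a\}}C_{aa'}. \tag{5.4}$$

As a function of $t_a$, the left side of the second equation has slope at least $c_a$ and equals $O(\delta)$ at $z_*$. The right side is $O(\delta)$. Hence there is a unique solution, with $t_a=z_*+O(\delta)$ and $\ell_a=1+O(\delta)$. It can be approximated by bisection.

**Lemma 5.3** *Assume* (A$_1$), *and let $(A,S,J)$ encode $\Gamma$. Let*

$$F(b)=(b-z)^TD(b-z)-2\theta^T(b-z)+\sum_j\lambda_j|b_j|^\zeta,$$

*where:*

(i) *$z_j=0$ on $O$, $z_j\ge H$ on $S$, and $|z_a-t_a|\le\eta$ on $A$;*

(ii) *$\Lambda\le\lambda_j\le\infty$ on $O$, $0<\lambda_j\le\Lambda$ on $S$, and $\lambda_a=\Lambda(z_*/t_a)^\gamma+O(\eta)$ on $A$;*

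(iii) *$\theta_S=0$, $\|\theta\|_\infty\le\eta$, and either $\theta=0$ or $\lambda_{\min}(D)\ge\tau_1$.*

*Then the support of every global minimizer of $F$ is the union of $S$ and a maximum independent set of $\Gamma$.*

*Proof* We use the scalar function $\varphi(x)=x^2-2z_*x+\Lambda|x|^\zeta$. For $x>0$, the function $\varphi(x)/x$ has positive second derivative, and it vanishes together with its derivative at $1$. It diverges at $0$ and grows linearly at infinity. For $x\le0$ we have $\varphi(x)\ge x^2$. Thus, for some $c_0>0$,

$$\varphi(0)=\varphi(1)=0,\qquad\varphi(x)\ge c_0\operatorname{dist}(x,\{0,1\})^2. \tag{5.5}$$

Let $b$ be a global minimizer, $v=b-z$ and $T=A\cup S$.

*Step 1: size and sparsity of the minimizer.* The inequality $\big||x|^\zeta-z_j^\zeta\big|\le z_j^{\zeta-1}|x-z_j|$ for $z_j>0$ gives

$$\sum_{j\in S}\lambda_j\big||b_j|^\zeta-z_j^\zeta\big|\le\Lambda m^{-5/2}\|v\|. \tag{5.6}$$

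Hence $F(b)\le F(z)$ implies

$$v^TDv+\frac\Lambda2\sum_{j\notin S}|b_j|^\zeta\le O(N)+\|v\|+2|\theta^Tv|. \tag{5.7}$$

We claim that $v^TDv\ge\tau_1\|v\|^2/2$. By (iii), only the case $\theta=0$ needs an argument. In that case $F(b)\le F(z)$ and subadditivity give

$$\sum_{j\in O}|v_j|^\zeta\le2\sum_{j\in T}|v_j|^\zeta.$$

If $\zeta=0$, then $v$ has at most $3|T|\le m$ nonzero entries, and (A$_1$) applies. If $\zeta>0$, Hölder's inequality bounds the $i$th largest magnitude in $v_O$ by $(2|T|/i)^{1/\zeta}|T|^{-1/2}\|v\|$. As in [24], split $v_O$, in decreasing order of magnitude, into blocks of size $\lfloor m/2\rfloor$. Since $1/\zeta>1$, the norms of all blocks after the first sum to

$$O\big((|T|/m)^{1/\zeta-1/2}\big)\|v\|=o(1)\|v\|.$$

Apply the lower bound in (A$_1$) to $T$ together with the first block, and the upper bound to each other block. This proves the claim.

Since $|x|\le|x|^\zeta+x^2$, we also have

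$$|\theta^Tv|\le\eta\Big(\sum_{j\notin S}|b_j|^\zeta+2\|v\|^2+O(N)\Big).$$

Therefore (5.7) yields

$$\|v\|^2+v^TDv+\sum_{j\notin S}|b_j|^\zeta=O(N). \tag{5.8}$$

If $b_j\ne0$, combine stationarity in $b_j$ with the fact that replacing $b_j$ by zero cannot lower $F$. This gives $D_{jj}b_j^2\ge(1-\zeta)\lambda_j|b_j|^\zeta$, a bound of the type in [25]. In particular,

$$|b_j|\ge1/2\quad\text{whenever }j\notin S\text{ and }b_j\ne0. \tag{5.9}$$

So $b_{S^c}$ has $O(N)$ nonzero entries, $\|b_{S^c}\|_1=O(N)$, and $\theta^Tv=o(J)$.

For $x\in\mathbb R^{S^c}$ define

$$G(x)=(x-z_{S^c})^TC_{S^cS^c}(x-z_{S^c})+\sum_{j\notin S}\lambda_j|x_j|^\zeta,$$

and let $V=\sum_{j\in S}\lambda_jz_j^\zeta$. By (5.6), $F(b)\ge V+G(b_{S^c})-o(J)$.

Conversely, let $x$ be supported on $A$ with bounded entries. Complete it on $S$ by $z_S-D_{SS}^{-1}D_{SA}(x_A-z_A)$. The resulting vector is at distance $O(\sqrt N)$ from $z$, and its objective value is $V+G(x)+o(J)$. Hence, for every such $x$,

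$$G(b_{S^c})\le G(x)+o(J). \tag{5.10}$$

*Step 2: no column of $O$ is selected.* Put $u'=C_{AA}^{-1}C_{AS^c}b_{S^c}$. Completing the square, the quadratic part of $G(b_{S^c})$ equals

$$(u'-z_A)^TC_{AA}(u'-z_A)+\|(I-\Pi_T)X_Ob_O\|^2/n.$$

The second term is at least $\tau_1\|b_O\|^2$, by (A$_1$) and the sparsity of $b_O$. Also $\|C_{AA}-I\|=O(\delta)$, so (5.8) gives $\|u'\|=O(\sqrt N)$.

By (E$_4$), the sets $L_a=\{j\notin S:|D_{aj}|\ge N^{-3}\}$ are disjoint. Let $u_a=\sum_{j\in L_a}D_{aj}b_j$. Cauchy–Schwarz and (E$_3$) give $|C_{aj}-D_{aj}|=O(\sqrt\delta)$. Since $\|b_{S^c}\|_1=O(N)$, it follows that $\|u'-u\|=O(N^{-3/2})$. Subadditivity, (5.8) and $|D_{aj}|\le1+\delta$ give

$$\sum_{j\notin S}\lambda_j|b_j|^\zeta\ge\Lambda\sum_a|u_a|^\zeta-o(1).$$

Combining these estimates,

$$G(b_{S^c})\ge Nz_*^2+\sum_a\varphi(u_a)+\tau_1\|b_O\|^2-o(1).$$

But $G(0)=Nz_*^2+o(1)$ and $\varphi\ge0$. By (5.10), $\|b_O\|=o(1)$, and then $b_O=0$ by (5.9).

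*Step 3: the selected part of $A$.* By (5.4), (i) and (ii),

$$(C_{AA}z_A)_a=c_az_*\ell_a+J/2+O(\eta),\qquad\lambda_a=\Lambda c_a\ell_a^{2-\zeta}+O(\eta).$$

Using (E$_2$), for $x$ supported on $A$ with $\|x\|=O(\sqrt N)$ we obtain

$$G(x)=G(0)+\sum_ac_a\ell_a^2\varphi(x_a/\ell_a)+JU(x)+o(J),\qquad U(x)=x^T\Gamma x-\sum_ax_a. \tag{5.11}$$

On $\{0,1\}^A$ the function $U$ is integer valued. Removing an endpoint of a selected edge lowers it by at least one. So its minimum is $-\alpha$, where $\alpha$ is the independence number, and its minimizers are exactly the indicators of maximum independent sets.

Take $x_a=\ell_a$ on such a set and zero elsewhere. Then (5.10) and (5.11) give

$$G(b_{S^c})\le G(0)-J\alpha+o(J). \tag{5.12}$$

Let $\xi_a\in\{0,1\}$ be nearest to $b_a/\ell_a$, and let $r_a=b_a-\ell_a\xi_a$. Then $U(b_A)=U(\xi)+O(N^{3/2}\|r\|)+o(1)$. By (5.5), (5.11) and $J^2N^3=o(J)$,

$$G(b_{S^c})\ge G(0)+\frac{c_0}4\|r\|^2+JU(\xi)-o(J).$$

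Comparison with (5.12) shows that $U(\xi)=-\alpha$ and $\|r\|=o(1)$. By (5.9), $b_a\ne0$ exactly when $\xi_a=1$. Finally, $b_j\ge H-O(\sqrt N)>0$ on $S$. □

*Proof of Theorem 2.1* Take the encoding from Lemma 5.2. Extend $(t_a)$ by $t_j=2H$ on $S$ and $t_j=0$ on $O$. Compute a rational vector $\beta_0$, zero on $O$, with $\|\beta_0/h-t\|_\infty\le\eta$. By the definition of $h$,

$$\frac{Q(hb)}{nh^2}=\frac1n\|Y/h-Xb\|^2+\sum_j\lambda_j|b_j|^\zeta,\qquad\lambda_j=\Lambda\Big(\frac{z_*h}{|\tilde\beta_j|}\Big)^\gamma.$$

(1) If $Y=X\beta_0$, then $\tilde\beta=\beta_0$ when $\gamma=1$. Lemma 5.3 applies with $z=\beta_0/h$ and $\theta=0$.

(2) If $Y=X\beta_0+\varepsilon$, the scaled objective equals $F$ up to a constant, with

$$z_S=\frac{\beta_{0,S}}h+\frac{D_{SS}^{-1}X_S^T\varepsilon}{nh},\qquad z_{S^c}=\frac{\beta_{0,S^c}}h,\qquad\theta=\frac{X^T(I-\Pi_S)\varepsilon}{nh}.$$

Conditions (i)–(iii) hold if every coordinate of $z-\beta_0/h$, $\theta$ and $(\tilde\beta-\beta_0)/h$ is at most $\eta$ in absolute value. These are at most $3p$ linear forms in $\varepsilon$, each with coefficient norm $O(1/(h\sqrt n))$.

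The Marcinkiewicz–Zygmund and Minkowski inequalities bound $E(w^T\varepsilon)^{2k}$ by $(\sigma\|w\|)^{2k}$ times a constant depending on $k$. Markov's inequality and $\eta\ge N^{-34}m\mu^2/2$ finish the proof. □

*Proof of Theorem 2.2* Let $N=\lfloor n^\vartheta\rfloor$ for a sufficiently small fixed $\vartheta>0$. Put $m=\lfloor\min(p,n)/\log^2n\rfloor$, and let $\mu$ be rational and of order $\sqrt{\log n/n}$, with a large constant. Rounding is negligible below, because every matrix we invert is well conditioned and every tolerance is an inverse power of $n$.

We use the following bound [26, Theorem 4.6.1]. If an $n\times k$ matrix has independent, centered, isotropic sub-Gaussian rows, then all its singular values are $\sqrt n+O(\sqrt k+t)$ with probability at least $1-2e^{-t^2}$. Apply it to all sets of $m$ columns and to all pairs of columns. Since $m\log p=o(n)$, with probability tending to one (A$_1$) holds and $\max_{i,j}|D_{ij}-\Sigma_{ij}|\le\mu/2$. Here $\Sigma=I$ for random signs.

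*Case* (1). Let $M$ consist of the first $m$ multiples of $\lfloor\log^2n\rfloor$. Population correlations within $M$ are at most $1/n$ in absolute value, so (A$_2$) holds.

For distinct $i,j\in M$, the probability that $|D_{ij}|<1/(\sqrt n\log n)$ tends to zero uniformly. This follows from the central limit theorem for signs, and from conditional normality given $X_i$ for Gaussian rows. By Markov's inequality, with probability tending to one at least half of the pairs exceed this level. Also $m\mu\ge N^{40}$ if $40\vartheta<\min(c,1)-1/2$. Thus (A$_3$) holds, and Lemma 5.2 gives an encoding.

*Case* (2). Fix $\tau>0$ with $\Sigma\succeq2\tau I$. Generate $X=X^0+\Xi$ from independent matrices, where $\Xi$ has independent $N(0,\tau)$ entries and $X^0$ has independent $N(0,\Sigma-\tau I)$ rows. Take disjoint sets $P,P'$ of $m$ columns. Choose distinct $j_1,\dots,j_N\in P'$ uniformly at random, and put $w_a=\Xi_{j_a}$. The conditional law of $(X^0,X_P,w)$ does not depend on these indices, so the indices are independent of that triple.

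Given $X_P$, the vectors $g_a=X_P^Tw_a/n$ are independent $N(0,\tau D_{PP}/n)$. With probability tending to one, they all satisfy $\|g_a\|_\infty\le\mu$ and $\|g_a\|^2\asymp m/n$.

Given such a $g_a$, the sum $\sum_lg_a(l)^2g_{a'}(l)^2$ has mean of order $m/n^2$ and variance $O(m\mu^4/n^2)$. Moreover, each of $\langle f_e,1\rangle$ and $\langle f_e,f_{e'}\rangle$, $e\ne e'$, is linear in some $g_a$. Given the other vectors, bounded as above, it is centered Gaussian with variance $O(1/m)$. Chebyshev's inequality and a union bound give (5.1) with probability tending to one.

Lemma 5.1 now gives $S\subset P$ and $J=N^{-31}m\mu^2$. The set $S$ depends only on $\Gamma$, $X_P$ and $w$. So, conditionally on $(X^0,X_P,w,S)$, the indices $j_a$ are still uniform.

With probability tending to one, $\|X^0_{P'}\|$ and all $\|w_a\|$ are $O(\sqrt n)$. Averaging over the indices then shows that, for $a\ne a'$, both

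$$(X^0_{j_a})^T(I-\Pi_S)X^0_{j_{a'}}/n\qquad\text{and}\qquad w_a^T(I-\Pi_S)X^0_{j_{a'}}/n$$

have conditional mean square $O(1/m)$. Likewise, $\|\Pi_SX^0_{j_a}\|^2/n$ has conditional mean $O(|S|/m)=O(N^{-24})$. Also $w_a^Tw_{a'}/n=O(\mu)$ for all pairs, with probability tending to one.

Let $A=\{j_1,\dots,j_N\}$. By Markov's inequality, with probability tending to one we have, for all distinct $a,a'\in A$,

$$C_{aa'}=J\Gamma_{aa'}+O\big(J/N^4+\mu+N^2/\sqrt m\big),\qquad D_{aa}-C_{aa}=O(N^{-22}).$$

Because $c>2/3$, we have $\mu+N^2/\sqrt m\le J/N^4$ for small $\vartheta$. This gives (E$_1$)–(E$_3$). The indices are also independent of $X$, so the conflict count in Lemma 5.2 gives (E$_4$) with probability tending to one.

*The reduction.* In both cases, the proof of Theorem 2.1(1) turns the encoding into a response. Given a graph and an integer $k$, choose a polynomially large $n$. Pad the graph to $N$ vertices with isolated vertices, and increase $k$ accordingly. Sample $X$, construct $Y$, and run the assumed algorithm. Accept only if the selected part of $A$ is an independent set of size at least $k$.

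This never accepts wrongly. If such a set exists, it accepts with probability bounded away from zero. Thus the independent set problem is in RP. □

*Proof of Theorem 2.3* Both penalties equal a constant $\psi_\infty$ on $[a\lambda,\infty)$ and never exceed it. Write $X=(X_{(0)},X_{(1)})$, where $X_{(1)}$ has $p_1=\lfloor n^{3/4}\rfloor$ columns. Let $X'$ be the residual of $X_{(1)}$ after projection on $X_{(0)}$.

The Gram matrix of $X'$ is distributed as that of an $(n-p+p_1)\times p_1$ standard Gaussian matrix. So, with probability tending to one, $\|X_j'\|^2/n=1-\kappa+o(1)$ uniformly in $j$, and a scalar multiple of $X'$ satisfies (A$_1$)–(A$_3$) as in Case (1). Theorem 2.1 gives $\beta'$ such that every minimizer of

$$\|X'(\beta-\beta')\|^2/(2n)+\psi_\infty\|\beta\|_0 \tag{5.13}$$

reveals a maximum independent set.

Let $\beta_0=(R\mathbf 1,\beta')$ and $Y=X\beta_0$. Since $\lambda_{\min}(D)\to(1-\sqrt\kappa)^2>0$ [27], every minimizer lies within $O(\sqrt{p\psi_\infty})$ of $\beta_0$. The same is true if the penalties on the first block are replaced by the constant $\psi_\infty$. Choose $R$ larger than $a\lambda$ plus this radius. The two objectives then agree on that ball, so they have the same minimizers. Minimizing over the first block leaves, up to a constant,

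$$\|X'(\beta-\beta')\|^2/(2n)+\sum_j\psi(|\beta_j|). \tag{5.14}$$

We show that minimizers of (5.14) minimize (5.13), by the exact penalty argument of [28]. In one coordinate, (5.14) has the form $dx^2/2-fx+\psi(|x|)$ with $d=1-\kappa+o(1)$. By symmetry, consider $x>0$.

For MCP, $d<1/a$, so this function is strictly concave on $(0,a\lambda)$. For SCAD, $d<1/(a+1)$, so it is strictly concave on $(\lambda,a\lambda)$. A stationary point in $(0,\lambda]$ has $f>\lambda$ and value $-(f-\lambda)^2/(2d)$. The value at $f/d$ is at most $-f^2/(2d)+(a+1)\lambda^2/2$, which is smaller.

Thus every coordinate of a minimizer of (5.14) is zero or has magnitude at least $a\lambda$. At such a point (5.13) equals (5.14), and elsewhere (5.13) is at least as large. So the point minimizes (5.13). The reduction in the proof of Theorem 2.2 now applies. □

*Proof of Theorem 2.4* Let $N=\lfloor n^{1/500}\rfloor$, choose a rational $\mu\in[K/\sqrt n,2K/\sqrt n]$, and put $B=D-I$. Since $D$ has trace $p$ and rank at most $n$, we have $p\le\tau_2n$ and the Welch bound [29]

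$$\|B\|_F^2\ge p^2/n-p\ge p^2/(2n).$$

Put $m_0=\lfloor n^{3/5}\rfloor$, and include each column in $M$ independently with probability $q=m_0/p$. In the expansion of $\operatorname{tr}B^4$, the terms with a repeated index are nonnegative. Hence

$$E\operatorname{tr}B_{MM}^4\le q^4\operatorname{tr}B^4+(2m_0^3+m_0^2)\mu^4=O(n^{-1/5}).$$

It follows that

$$\Psi=\frac n{m_0^2}\|B_{MM}\|_F^2-\lfloor n^{1/10}\rfloor\Big[\operatorname{tr}B_{MM}^4+\Big(\frac{|M|}{m_0}-1\Big)^2\Big]$$

has expectation at least $1/2-o(1)$. Conditional expectations give a set $M$ with $\Psi\ge1/3$.

The first term of $\Psi$ is at most $K^2|M|^2/m_0^2$. Therefore $m=|M|\sim m_0$, $\|B_{MM}\|=o(1)$, and (A$_2$) and (A$_3$) hold. Since $\sqrt{Nm}\,\mu\to0$, we also have:

(R) The Gram matrix of $M$ together with any $N+1$ further columns has eigenvalues in $[1/2,2]$.

Lemma 5.2 used (A$_1$) only for $D_{MM}$ and for the conflict count. Here a column conflicts only with itself. So the lemma gives an encoding with $A\cup S\subset M$.

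Define $\beta_0$ as before, except that the $i$th element of $S$ receives the target value $R^i$ in place of $2H$. Every nonzero distance from a column to a span of columns is at least some $d_0$, where $\log(1/d_0)$ is a polynomial in the input length. Indeed, the square of such a distance is a ratio of rational Gram determinants. Choose an integer $R\ge2H$ with $Rd_0\ge10p\sqrt n$. All the numbers still have polynomial length.

Let $b$ minimize $F$ and have support $T'$. Since $F(b)\le F(z)=|S|+N$, we have $|T'|\le|S|+N$ and $\|X(b-z)\|\le\sqrt{np}$.

Suppose that some column of $S$ is outside the span of $X_{T'}$, and let the $i$th be the last such column. Projecting orthogonally to that span gives

$$\|X(b-z)\|\ge R^id_0/2-2p\sqrt n\,R^{i-1}>\sqrt{np},$$

a contradiction. So the span of $X_{T'}$ contains that of $X_S$. By (R) and a dimension count, $|T'\setminus S|\le N$.

Hence (R) supplies every eigenvalue bound for which the proof of Lemma 5.3 used (A$_1$), including the claim in Step 1. That proof now gives the conclusion. □
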